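# Kronecker Powers of Nonnegative Biquadratic Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The M⁺-spectrum of a nonnegative biquadratic tensor is the set of its M-eigenvalues that have nonnegative M-eigenvectors. We ask what the M⁺-spectrum of a positive symmetric biquadratic tensor implies about its Kronecker powers. For every $k\ge2$, there is such a tensor of dimension $7\times4\times7\times4$ whose first $k-1$ powers have exactly one nonnegative M-eigenpair, while its $k$th power has another. The new pair locally attracts the Collatz iteration, and its eigenvalue can be an arbitrarily small fraction of the largest one. More generally, new M⁺-eigenvalues can be made to appear at finitely many prescribed powers, arbitrarily near prescribed positive values, if the largest eigenvalue is taken large enough. Consequently, a finite positive sequence can be approximated by the smallest M⁺-eigenvalues of successive powers if and only if it is submultiplicative. Uniqueness can be lost in the square for all $m,n\ge2$, except possibly $m=n=2$, but a contraction condition preserves it in all powers. We also correct a min-max characterization of the smallest M⁺-eigenvalue.

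## 1 Introduction

Write $[n]=\{1,\dots,n\}$, and let $NBQ(m,n)$ be the set of nonnegative tensors $\mathcal A=(a_{iji'j'})\in\mathbb R^{m\times n\times m\times n}$. All tensors in this paper are **symmetric** biquadratic tensors, which means that $a_{iji'j'}=a_{i'jij'}=a_{ij'i'j}$. Open sets of tensors are taken in the space of such tensors. We call $\mathcal A$ **positive** if all its entries are positive. Put
$$\mathcal A\mathbf x\mathbf y\mathbf u\mathbf v=\sum a_{iji'j'}x_iy_ju_{i'}v_{j'},\qquad f(\mathbf x,\mathbf y)=\mathcal A\mathbf x\mathbf y\mathbf x\mathbf y .$$
The form $f$ determines $\mathcal A$. The **Kronecker product** of $\mathcal A\in NBQ(m,n)$ and $\mathcal B\in NBQ(m',n')$ is the tensor in $NBQ(mm',nn')$ with entries
$$(\mathcal A\otimes\mathcal B)_{(i,p)(j,q)(i',p')(j',q')}=a_{iji'j'}\,b_{pqp'q'} .$$

The M-eigenvalues of Qi, Dai and Han [13] are the critical values of $f$ on the product of the unit spheres. In 2025, Cui and Qi [4] singled out the M⁺-eigenvalues, which are those with nonnegative eigenvectors; see also [12]. The largest M-eigenvalue $\lambda_{\max}(\mathcal A)$ is one of them, but even a positive tensor may have several. Thus the smallest one, $\lambda^+_{\min}(\mathcal A)$, is a separate invariant.

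Cui and Qi proved that the M⁺-eigenvalue of an irreducible tensor is unique when the tensor is the Kronecker product of two irreducible nonnegative symmetric matrices [4, Theorem 4.7]. These matrices are tensors in $NBQ(m,1)$ and $NBQ(1,n)$, each with one M⁺-eigenvalue. This suggests the following question.

*Does a Kronecker product inherit uniqueness of the M⁺-eigenvalue from its factors? If not, what can the M⁺-spectra of $\mathcal A,\mathcal A^{\otimes2},\mathcal A^{\otimes3},\dots$ be?*

Earlier work mostly concerns the largest eigenvalue. For nonnegative tensors it is multiplicative; see Zhu, Chen and Hayashi [15] for nonnegative quantum states, and Colley, Nassar and Gleich [3] for Z-eigenvalues. Products of eigenpairs are eigenpairs [3, 11], and Friedland, Gour and Roy [6] studied when products of local optima remain local optima. For H-eigenvalues, the Perron–Frobenius theorem settles the question under irreducibility [9].

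The closest example that we know is a diagonal tensor in [3] with Z-eigenvectors that are not products. Its factors are reducible and already have several nonnegative eigenvectors. We have not found the above question in the literature. Our answer resembles the result of Alon and Lubetzky [1] that the independence numbers of graph powers can jump at arbitrarily late powers.

In the next section, we collect some facts about perturbations of M⁺-eigenpairs. In Section 3, we associate tensors with domino tilings and find a stable eigenpair of each of their powers.

In Section 4, we prove the main theorem. It prescribes the M⁺-spectra of finitely many powers to any accuracy, provided that the largest eigenvalue is large enough. It shows that uniqueness can first fail at any given power $k\ge 2$ in $NBQ(7,4)$. It also shows that, up to closure, submultiplicativity is the only constraint on $\lambda^+_{\min}(\mathcal A),\dots,\lambda^+_{\min}(\mathcal A^{\otimes N})$.

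In Section 5, we treat small dimensions and give a sufficient condition for all powers to keep uniqueness. In Section 6, we show that the min-max characterization of $\lambda^+_{\min}$ stated in [4] fails, and we identify the min-max value. Section 7 lists the questions that remain open.

## 2 Equilibria and Stable M⁺-Eigenpairs

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. With dots marking free indices, let
$$G(\mathbf y)=\mathcal A\cdot\mathbf y\cdot\mathbf y\in\mathbb R^{m\times m},\qquad H(\mathbf x)=\mathcal A\mathbf x\cdot\mathbf x\,\cdot\in\mathbb R^{n\times n}.$$
A pair of unit vectors $(\mathbf x,\mathbf y)$ is an **M-eigenpair** with eigenvalue $\lambda$ if
$$G(\mathbf y)\mathbf x=\lambda\mathbf x,\qquad H(\mathbf x)\mathbf y=\lambda\mathbf y .$$
It is an **M⁺-eigenpair** if both vectors are nonnegative. Let $\sigma^+(\mathcal A)$ be the set of the corresponding eigenvalues. Taking Kronecker products of eigenpairs gives
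$$\sigma^+(\mathcal A)\,\sigma^+(\mathcal B)\subseteq\sigma^+(\mathcal A\otimes\mathcal B),\qquad \lambda^+_{\min}(\mathcal A\otimes\mathcal B)\le\lambda^+_{\min}(\mathcal A)\,\lambda^+_{\min}(\mathcal B).\tag{1}$$

We call an M⁺-eigenpair an **equilibrium** if $\lambda$ is the largest eigenvalue of both $G(\mathbf y)$ and $H(\mathbf x)$. This is a Nash equilibrium for two players with the common payoff $f$. If $\mathcal A$ is positive, then by Perron's theorem every M⁺-eigenpair is positive and is an equilibrium.

Let $(\mathbf x,\mathbf y)$ be an M-eigenpair, and let $\mathbf u\perp\mathbf x$ and $\mathbf v\perp\mathbf y$. The second order term of $f(\mathbf x+\mathbf u,\mathbf y+\mathbf v)/(\|\mathbf x+\mathbf u\|^2\|\mathbf y+\mathbf v\|^2)$ is
$$Q(\mathbf u,\mathbf v)=\mathbf u^\top(G(\mathbf y)-\lambda I)\mathbf u+\mathbf v^\top(H(\mathbf x)-\lambda I)\mathbf v+4\mathcal A\mathbf u\mathbf v\mathbf x\mathbf y.\tag{2}$$
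The pair is **nondegenerate** if $Q$ is nonsingular, and **stable** if $Q$ is negative definite. In particular, it is stable if $\lambda$ is a simple largest eigenvalue of both matrices and the last term of (2) vanishes.

**Lemma 2.1.** *Let $\mathcal A\in NBQ(m,n)$ and $\epsilon>0$. Each of the following holds for all positive $\mathcal B$ sufficiently close to $\mathcal A$.*

*(i) Every M⁺-eigenvalue of $\mathcal B$ is within $\epsilon$ of the eigenvalue of an equilibrium of $\mathcal A$.*

*(ii) Given a stable M⁺-eigenpair of $\mathcal A$ with eigenvalue $\lambda$, the tensor $\mathcal B$ has a stable M⁺-eigenpair with eigenvalue within $\epsilon$ of $\lambda$.*

*(iii) If $\mathcal A$ has exactly one equilibrium, and it is stable, then $\mathcal B$ has exactly one M⁺-eigenpair.*

*Proof.* If positive tensors converge to $\mathcal A$, then every accumulation point of their M⁺-eigenpairs is an equilibrium of $\mathcal A$. By compactness, this gives (i).

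For (ii), take a small closed ball $U$ about the stable pair, for the Euclidean distance on the product of the spheres. The center is the only maximizer of $f$ on $U$. By the implicit function theorem, each $\mathcal B$ near $\mathcal A$ has exactly one M-eigenpair in $U$, which is stable and depends continuously on $\mathcal B$. The maximizers on $U$ of the form of $\mathcal B$ are interior, so this pair is the only maximizer. Taking entrywise absolute values keeps it in $U$ and does not decrease the form. Hence it is nonnegative.

In (iii), the first paragraph shows that all M⁺-eigenpairs of $\mathcal B$ lie in $U$. ∎

The Collatz method of [4] iterates the map
$$\Phi(\mathbf x,\mathbf y)=\left(\frac{G(\mathbf y)\mathbf x}{\|G(\mathbf y)\mathbf x\|},\ \frac{H(\mathbf x)\mathbf y}{\|H(\mathbf x)\mathbf y\|}\right).$$
The next lemma follows the fixed point analysis of Kolda and Mayo [10].

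**Lemma 2.2.** *A stable M⁺-eigenpair of a positive tensor is a locally attracting fixed point of $\Phi$.*

*Proof.* On the tangent space, the derivative of $\Phi$ is the symmetric operator with quadratic form $\|\mathbf u\|^2+\|\mathbf v\|^2+Q(\mathbf u,\mathbf v)/\lambda$. By stability, its eigenvalues are less than $1$. Moreover,
$$\sum a_{iji'j'}x_iy_jx_{i'}y_{j'}\Big(\frac{u_i}{x_i}+\frac{v_j}{y_j}+\frac{u_{i'}}{x_{i'}}+\frac{v_{j'}}{y_{j'}}\Big)^2=4\lambda(\|\mathbf u\|^2+\|\mathbf v\|^2)+2Q(\mathbf u,\mathbf v).$$
The left side vanishes only if $u_i/x_i+v_j/y_j=0$ for all $i,j$. For tangent vectors, this forces $\mathbf u=\mathbf 0$ and $\mathbf v=\mathbf 0$. Thus the eigenvalues are also greater than $-1$. ∎

## 3 Tensors of Domino Tilings

For $n\ge3$, we partition $[n]\times[n]$ into single cells, vertical dominoes $\{i,i'\}\times\{j\}$, and horizontal dominoes $\{i\}\times\{j,j'\}$. For $n=3$, we use the pattern
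$$\begin{matrix}a&b&b\\ a&\ast&c\\ d&d&c\end{matrix}$$
in which equal letters mark a domino. For $n\ge4$, the dominoes are $\{i,i+1\}\times\{i\}$ and $\{i\}\times\{i+1,i+2\}$ for $i\in[n]$, with indices modulo $n$.

Let $P$ be the involution of $[n]\times[n]$ that exchanges the two cells of each domino and fixes the other cells. Let $\tau_i(j)$ be the column of $P(i,j)$. Our tilings have the following properties, and so do their transposes.

* **(T1)** The row pairs of the vertical dominoes form a connected graph on $[n]$.
* **(T2)** The permutations $\tau_1,\dots,\tau_n$ are distinct.

Define the symmetric tensor $\mathcal T=\mathcal T_n\in NBQ(n,n)$ by $t_{iji'j'}=1$ if $P(i,j)=(i',j')$, and $t_{iji'j'}=0$ otherwise. For example, the form of $\mathcal T_3$ is
$$2x_1x_2y_1^2+2x_1^2y_2y_3+2x_2x_3y_3^2+2x_3^2y_1y_2+x_2^2y_2^2 .$$

The **unfolding** of a tensor is the matrix of its entries with rows $(i,j)$ and columns $(i',j')$. The unfolding of $\mathcal T$ is a permutation matrix. The slices $\mathcal T(:,j,:,j')$ and $\mathcal T(i,:,i',:)$ are submatrices of it, so they have norm at most $1$.

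Let
$$\mathbf d_k=\frac1{\sqrt n}\sum_{i=1}^n\mathbf e_i^{\otimes k}.$$
The idea of testing a Kronecker square on $\mathbf d_2$ comes from quantum information theory [8, 14].

**Lemma 3.1.** *Let $k\ge1$.*

*(i) The matrices $M_k=\mathcal T^{\otimes k}\cdot\mathbf d_k\cdot\mathbf d_k$ and $M_k'=\mathcal T^{\otimes k}\mathbf d_k\cdot\mathbf d_k\,\cdot$ have the simple largest eigenvalue $1$, with eigenvector $\mathbf d_k$.*

*(ii) For all $\mathbf u$ and $\mathbf v$, we have $\mathcal T^{\otimes k}\mathbf u\mathbf v\mathbf d_k\mathbf d_k=(\mathbf u^\top\mathbf d_k)(\mathbf v^\top\mathbf d_k)$.*

*Proof.* We have $M_k=\frac1n\sum_{j,j'}\mathcal T(:,j,:,j')^{\otimes k}$. Row $i$ of $\mathcal T(:,j,:,j')$ contains a single $1$ if $\tau_i(j)=j'$, and is zero otherwise. Hence the row of $M_k$ indexed by the word $(i_1,\dots,i_k)$ has sum
$$\tfrac1n\,\big|\{j:\tau_{i_1}(j)=\dots=\tau_{i_k}(j)\}\big| .$$
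Also, the row of a constant word is supported on constant words. Since $M_k$ is symmetric, it splits into a block on the constant words and a block on the other words. The first block is stochastic, and it is irreducible by (T1). The second has row sums at most $1-1/n$ by (T2). This proves (i) for $M_k$, and the transposed tiling gives it for $M_k'$.

Since $P$ is a bijection, the left side of (ii) equals $\frac1n\sum_{i,j}u_{i\cdots i}\,v_{j\cdots j}$, which is the right side. ∎

## 4 The M⁺-Spectra of Kronecker Powers

### 4.1 A realization theorem

Fix integers $N,p\ge1$, exponents $k_1,\dots,k_p\in[N]$, and numbers $\mu_1,\dots,\mu_p>0$. We want the eigenvalue $\mu_s$ to appear at the power $k_s$. Let $n_1<\dots<n_p$ be the first $p$ odd primes, and put
$$\nu_s=\mu_s^{1/k_s},\qquad c_s=n_s^{1/k_s},\qquad m=1+2\sum_sn_s,\qquad n=1+\sum_sn_s .$$
Fix any number
$$L>2n_p^N\max_s\nu_s.\tag{3}$$
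If $L\in\sigma^+(\mathcal A)$ and $\mu_s\in\sigma^+(\mathcal A^{\otimes k_s})$ for all $s$, then (1) forces $\sigma^+(\mathcal A^{\otimes k})$ to contain
$$\Lambda_k=\Big\{L^{q_0}\mu_1^{q_1}\cdots\mu_p^{q_p}:\ q_0,\dots,q_p\in\mathbb Z_{\ge0},\ \ q_0+\sum_sk_sq_s=k\Big\}.$$
Up to an arbitrarily small error, nothing else need occur.

**Theorem 4.1.** *For every $\epsilon>0$, there is a nonempty open set of positive tensors $\mathcal A\in NBQ(m,n)$ with the following properties.*

*(i) For every $k\in[N]$, the Hausdorff distance between $\sigma^+(\mathcal A^{\otimes k})$ and $\Lambda_k$ is at most $\epsilon$.*

*(ii) For $1\le k<\min_sk_s$, the tensor $\mathcal A^{\otimes k}$ has exactly one M⁺-eigenpair.*

*(iii) For every $s$, the tensor $\mathcal A^{\otimes k_s}$ has a stable M⁺-eigenpair with eigenvalue within $\epsilon$ of $\mu_s$.*

To construct these tensors, write
$$\mathbf x=(x_0,\mathbf x^{(1)},\mathbf w^{(1)},\dots,\mathbf x^{(p)},\mathbf w^{(p)}),\qquad\mathbf y=(y_0,\mathbf y^{(1)},\dots,\mathbf y^{(p)}),$$
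where $\mathbf x^{(s)},\mathbf w^{(s)},\mathbf y^{(s)}\in\mathbb R^{n_s}$. Let $\mathbf e_0$ denote the unit vector of $x_0$ or of $y_0$. For $0\le\delta<1$, let $\mathcal A_\delta$ be the tensor with the form
$$\sum_s\nu_s\,\mathcal T_{n_s}\mathbf x^{(s)}\mathbf y^{(s)}\mathbf x^{(s)}\mathbf y^{(s)}+(1-\delta)(\varphi+\psi),$$
where
$$\varphi=y_0^2\Big(Lx_0^2+\frac L2\sum_s\|\mathbf w^{(s)}\|^2+\sum_s\nu_s\|\mathbf x^{(s)}\|^2\Big),$$
$$\psi=\sum_s\nu_s\Big(c_s\sum_i\big(w^{(s)}_iy^{(s)}_i\big)^2+c_s^{-1}x_0^2\Big(\sum_iy^{(s)}_i\Big)^2\Big).$$

When $\delta=0$, the term $\varphi$ makes $y_0$ a best reply to everything. The two parts of $\psi$ bound the $\infty$-norm and the $1$-norm of any competing equilibrium vector. As in the equality case of a discrete uncertainty principle [5], both bounds can hold only for a flat vector with a prescribed support size. That size is an integer only at the desired powers.

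The **$x$-blocks** are $x_0$, each single variable $w_i^{(s)}$, and each vector $\mathbf x^{(s)}$. Their **weights** $\ell$ are $L$, $L/2$ and $\nu_s$, respectively. The **$y$-blocks** are $y_0$ and the vectors $\mathbf y^{(s)}$. Every monomial above involves just one $x$-block and one $y$-block. Hence the unfolding of $\mathcal A_\delta$ is block diagonal, with one block for each pair $(\alpha,\beta)$ of an $x$-block and a $y$-block.

Call $(\alpha,\beta)$ **tight** if $\beta=y_0$, or if $(\alpha,\beta)=(\mathbf x^{(s)},\mathbf y^{(s)})$ for some $s$. For $\delta=0$, the block of $(\alpha,y_0)$ is $\ell_\alpha I$, and the block of $(\mathbf x^{(s)},\mathbf y^{(s)})$ has norm $\nu_s$. The remaining nonzero blocks belong to $(w_i^{(s)},\mathbf y^{(s)})$ and $(x_0,\mathbf y^{(s)})$. Their norms are $\nu_sc_s$ and $\nu_sn_s/c_s$, both less than $L/2$ by (3). Thus, for $\delta=0$,
$$\text{the block of }(\alpha,\beta)\text{ has norm at most }\ell_\alpha,\text{ with equality only if }(\alpha,\beta)\text{ is tight.}\tag{4}$$

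**Lemma 4.2.** *Let $k\in[N]$. Every equilibrium of $\mathcal A_0^{\otimes k}$ has its eigenvalue in $\Lambda_k$. The pair $(\mathbf e_0^{\otimes k},\mathbf e_0^{\otimes k})$ is a stable equilibrium with eigenvalue $L^k$. If $k<\min_sk_s$, it is the only equilibrium.*

*Proof.* Here $f$, $G$ and $H$ refer to $\mathcal A_0^{\otimes k}$. Let $D=\mathcal A_0\cdot\mathbf e_0\cdot\mathbf e_0$, which is the diagonal matrix of the weights. Both $D$ and $\mathcal A_0\mathbf e_0\cdot\mathbf e_0\,\cdot$ are positive semi-definite, with the simple largest eigenvalue $L$ and eigenvector $\mathbf e_0$. So their $k$th Kronecker powers have the simple largest eigenvalue $L^k$. At $(\mathbf e_0^{\otimes k},\mathbf e_0^{\otimes k})$, the last term of (2) vanishes because $x_0$ is a block by itself. This pair is therefore a stable equilibrium.

Now let $(\mathbf X,\mathbf Y)$ be any equilibrium, with eigenvalue $\lambda$.

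*Step 1: the blocks that occur.* Decompose $\mathbf X=\sum_\alpha\mathbf X_\alpha$ and $\mathbf Y=\sum_\beta\mathbf Y_\beta$, where $\alpha$ and $\beta$ run over the words of length $k$ in the $x$-blocks and the $y$-blocks. Put $\ell_\alpha=\prod_a\ell_{\alpha_a}$. Up to a reordering of indices, the unfolding of a Kronecker product is the Kronecker product of the unfoldings. Therefore (4) gives
$$\lambda=\sum_{\alpha,\beta}f(\mathbf X_\alpha,\mathbf Y_\beta)\le\sum_{\alpha,\beta}\ell_\alpha\|\mathbf X_\alpha\|^2\|\mathbf Y_\beta\|^2=f(\mathbf X,\mathbf e_0^{\otimes k})\le\lambda .\tag{5}$$
So equality holds in every term, and $\lambda>0$. By (4), if $\mathbf X_\alpha\ne\mathbf 0$ and $\mathbf Y_\beta\ne\mathbf 0$, then every pair $(\alpha_a,\beta_a)$ is tight.

Let $R$ be the set of positions $a$ such that $\beta_a\ne y_0$ for some $\beta$ with $\mathbf Y_\beta\ne\mathbf 0$. After permuting the factors, we may assume $R=[r]$. For each $a\in[r]$, tightness gives an index $s(a)$ such that

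* $\alpha_a=\mathbf x^{(s(a))}$ whenever $\mathbf X_\alpha\ne\mathbf 0$;
* $\beta_a\in\{y_0,\mathbf y^{(s(a))}\}$ whenever $\mathbf Y_\beta\ne\mathbf 0$.

We have $\mathbf Y=\mathbf Y'\otimes\mathbf e_0^{\otimes(k-r)}$. Hence
$$G(\mathbf Y)=G'\otimes D^{\otimes(k-r)},\qquad G'=\mathcal A_0^{\otimes r}\cdot\mathbf Y'\cdot\mathbf Y',$$
with $G'=1$ if $r=0$. Since $\mathbf X$ is an eigenvector for the largest eigenvalue $\lambda>0$ of $G(\mathbf Y)$, it has the form $\mathbf X'\otimes\mathbf e_0^{\otimes(k-r)}$. So only one word $\alpha$ occurs, and (5) gives
$$\lambda=\nu L^{k-r},\qquad\text{where }\ \nu=\prod_{a\le r}\nu_{s(a)}.\tag{6}$$
Thus the largest eigenvalue of $G'$ is $\nu$, and no diagonal entry of $G'$ exceeds $\nu$. If $r=0$, our pair is $(\mathbf e_0^{\otimes k},\mathbf e_0^{\otimes k})$.

*Step 2: the size of the support.* Suppose that $r\ge1$, and put $c=\prod_{a\le r}c_{s(a)}\le n_p^N$. Let $\mathbf Z$ be the component of $\mathbf Y'$ in the word $(\mathbf y^{(s(1))},\dots,\mathbf y^{(s(r))})$, and let $\omega=\|\mathbf Z\|^2$.

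The diagonal entry of $G'$ at $(w^{(s(1))}_{i_1},\dots,w^{(s(r))}_{i_r})$ is at least $\nu cZ_{i_1\cdots i_r}^2$. Hence
$$\|\mathbf Z\|_\infty\le c^{-1/2},\qquad\omega\le c^{-1/2}\|\mathbf Z\|_1.\tag{7}$$

The diagonal entry of $G'$ at $(x_0,\dots,x_0)$ is $\sum_\beta\theta_\beta\|\mathbf Y'_\beta\|_1^2$. Here $\theta_\beta$ is a product over the positions $a$, with factor $L$ if $\beta_a=y_0$ and factor $\nu_{s(a)}/c_{s(a)}$ otherwise. For the word of $\mathbf Z$, we have $\theta_\beta=\nu/c$. By (3), each letter $y_0$ multiplies this by at least $2c$, so $\theta_\beta\ge2\nu$ for all the other words that occur. Using $\|\mathbf Y'_\beta\|_1\ge\|\mathbf Y'_\beta\|$ and (7), we obtain
$$1\ \ge\ c^{-1}\|\mathbf Z\|_1^2+2(1-\omega)\ \ge\ \omega^2+2(1-\omega)\ =\ 1+(1-\omega)^2 .$$
Hence $\omega=1$, and the second inequality in (7) is an equality. So every nonzero entry of $\mathbf Z$ equals $c^{-1/2}$, and there are exactly $c$ such entries.

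Let $r_s$ be the number of positions $a$ with $s(a)=s$. We have shown that $c=\prod_sn_s^{r_s/k_s}$ is an integer. Since the $n_s$ are distinct primes, $k_s$ divides $r_s$ for every $s$. By (6), $\lambda=L^{k-r}\prod_s\mu_s^{r_s/k_s}\in\Lambda_k$. Moreover, $k\ge r\ge\min_sk_s$, which proves the last assertion. ∎

**Lemma 4.3.** *Let $0<\delta<1$ and $s\in[p]$. Then $\mathcal A_\delta^{\otimes k_s}$ has a stable M⁺-eigenpair with eigenvalue $\mu_s$.*

*Proof.* Put $k=k_s$ and $\mathcal T=\mathcal T_{n_s}$, so that $\nu_s^k=\mu_s$ and $c_s^k=n_s$. Let $\mathbf X$ and $\mathbf Y$ be copies of $\mathbf d_k$ placed in the words $(\mathbf x^{(s)},\dots,\mathbf x^{(s)})$ and $(\mathbf y^{(s)},\dots,\mathbf y^{(s)})$.

We have $G(\mathbf Y)=\frac1{n_s}\sum_{j,j'}\mathcal A_\delta(:,j,:,j')^{\otimes k}$, where $j$ and $j'$ run over the block $\mathbf y^{(s)}$. The matrix $\nu_s^{-1}\mathcal A_\delta(:,j,:,j')$ is block diagonal. Its blocks are $\mathcal T(:,j,:,j')$ on $\mathbf x^{(s)}$, the number $(1-\delta)/c_s$ on $x_0$, and, only when $j=j'$, the number $(1-\delta)c_s$ on $w^{(s)}_j$. All other blocks are zero. So $\mu_s^{-1}G(\mathbf Y)$ is block diagonal over words, and its possibly nonzero blocks are as follows.

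* The word $(\mathbf x^{(s)},\dots,\mathbf x^{(s)})$ has the block $M_k$.
* A word containing some $w_j^{(s)}$ receives at most one term of the sum. Its block has norm at most $(1-\delta)c_s^k/n_s=1-\delta$.
* The word $(x_0,\dots,x_0)$ has the block $(1-\delta)^kn_s/c_s^k=(1-\delta)^k$.
* A word with $q$ letters $\mathbf x^{(s)}$ and $k-q$ letters $x_0$, where $0<q<k$, has the block $((1-\delta)/c_s)^{k-q}M_q$.

By Lemma 3.1(i), $\mu_s$ is the simple largest eigenvalue of $G(\mathbf Y)$, with eigenvector $\mathbf X$.

Likewise, $H(\mathbf X)=\frac1{n_s}\sum_{i,i'}\mathcal A_\delta(i,:,i',:)^{\otimes k}$, where $i$ and $i'$ run over $\mathbf x^{(s)}$. The matrix $\nu_s^{-1}\mathcal A_\delta(i,:,i',:)$ has the block $\mathcal T(i,:,i',:)$ on $\mathbf y^{(s)}$ and, only when $i=i'$, the block $1-\delta$ on $y_0$. Its other blocks are zero. In $\mu_s^{-1}H(\mathbf X)$, the word $(\mathbf y^{(s)},\dots,\mathbf y^{(s)})$ therefore has the block $M_k'$. A word containing $y_0$ receives at most $n_s$ terms, so its block has norm at most $1-\delta$. Hence $\mu_s$ is the simple largest eigenvalue of $H(\mathbf X)$, with eigenvector $\mathbf Y$.

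Finally, the entries of $\mathcal A_\delta$ with third index in $\mathbf x^{(s)}$ and fourth index in $\mathbf y^{(s)}$ come only from $\nu_s\mathcal T$. By Lemma 3.1(ii),
$$\mathcal A_\delta^{\otimes k}\mathbf u\mathbf v\mathbf X\mathbf Y=\mu_s(\mathbf u^\top\mathbf X)(\mathbf v^\top\mathbf Y).$$
So the last term of (2) vanishes, and the pair is stable. ∎

*Proof of Theorem 4.1.* Let $0<\epsilon'\le\epsilon$. Kronecker powers depend continuously on the tensor and preserve positivity. By Lemmas 2.1 and 4.2, there is an open neighborhood $\mathcal N$ of $\mathcal A_0$ in which every positive $\mathcal A$ has three properties:

* it satisfies (ii);
* it has an M⁺-eigenvalue within $\epsilon'$ of $L$;
* for $k\in[N]$, every point of $\sigma^+(\mathcal A^{\otimes k})$ is within $\epsilon'$ of $\Lambda_k$.

Choose $\delta\in(0,1)$ with $\mathcal A_\delta\in\mathcal N$. By Lemmas 2.1(ii) and 4.3, there is an open neighborhood $\mathcal N'\subseteq\mathcal N$ of $\mathcal A_\delta$ in which every positive tensor satisfies (iii) with error $\epsilon'$. The positive tensors in $\mathcal N'$ form a nonempty open set. If $\epsilon'$ is small enough, then (1) shows that for each of them, every point of $\Lambda_k$ is within $\epsilon$ of $\sigma^+(\mathcal A^{\otimes k})$. This proves (i). ∎

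### 4.2 Late loss of uniqueness and the smallest M⁺-eigenvalue

**Corollary 4.4.** *For every $k\ge2$ and $\eta>0$, there is a positive $\mathcal A\in NBQ(7,4)$ such that each of $\mathcal A,\dots,\mathcal A^{\otimes(k-1)}$ has exactly one M⁺-eigenpair, while $\mathcal A^{\otimes k}$ has a stable M⁺-eigenpair with eigenvalue less than $\eta\,\lambda_{\max}(\mathcal A^{\otimes k})$. The Collatz iteration for $\mathcal A^{\otimes k}$ converges to this pair from a nonempty open set of positive starting points.*

*Proof.* Apply Theorem 4.1 with $p=1$, $k_1=N=k$, $\mu_1=1$, $\epsilon=1/2$ and $L$ large. The stable pair has eigenvalue at most $3/2$, whereas $\lambda_{\max}(\mathcal A^{\otimes k})\ge L^k-1/2$. Lemma 2.2 gives the last assertion. ∎

**Corollary 4.5.** *Let $t_1,\dots,t_N>0$. The following are equivalent.*

*(i) For every $\epsilon>0$, there is a positive tensor $\mathcal A$ with $|\lambda^+_{\min}(\mathcal A^{\otimes k})-t_k|\le\epsilon$ for all $k\in[N]$.*

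*(ii) We have $t_{k+l}\le t_kt_l$ whenever $k+l\le N$.*

*In (i), the dimensions of $\mathcal A$ may be chosen to depend only on $N$.*

*Proof.* By (1), (i) implies (ii). Conversely, apply Theorem 4.1 with $p=N$, $k_s=s$ and $\mu_s=t_s$. Then $t_k\in\Lambda_k$. Since $L>t_1$, condition (ii) shows that every element of $\Lambda_k$ is at least $t_k$. Thus $\min\Lambda_k=t_k$. ∎

## 5 Small Dimensions and A Sufficient Condition

If we do not require stability, much smaller tensors already lose uniqueness in the square.

**Theorem 5.1.** *Let $m,n\ge2$ and $(m,n)\ne(2,2)$. There is a positive $\mathcal A\in NBQ(m,n)$ with exactly one M⁺-eigenpair such that $\mathcal A\otimes\mathcal A$ has at least two M⁺-eigenvalues.*

*Proof.* First let $(m,n)=(3,2)$. For $0<\theta<1/75$, put $b=1-\theta$. Let $\mathcal C$ have the form $\sum_ix_i^2\,\mathbf y^\top C_i\mathbf y$, where
$$C_1=\begin{pmatrix}1&0\\0&b\end{pmatrix},\qquad C_2=I+\theta\begin{pmatrix}1&28\\28&-41\end{pmatrix},\qquad C_3=\begin{pmatrix}0&0\\0&6\end{pmatrix}.$$
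The largest eigenvalue of $C_2$ is $1+15\theta<6/5$.

*The equilibria of $\mathcal C$.* Let $(\mathbf x,\mathbf y)$ be an equilibrium, and suppose that $y_1>2y_2$. Then
$$\mathbf y^\top(C_2-C_1)\mathbf y=\theta(y_1^2+56y_1y_2-40y_2^2)>0,$$
so $x_1=0$. Also $x_2\ne0$, since otherwise $\mathbf y=\mathbf e_2$. The entries of $H(\mathbf x)=x_2^2C_2+x_3^2C_3$ thus satisfy $h_{12}>0$ and $h_{11}-h_{22}\le\frac32h_{12}$. The eigenvector relation $h_{12}(y_1^2-y_2^2)=(h_{11}-h_{22})y_1y_2$ now gives $(2y_1+y_2)(y_1-2y_2)\le0$, a contradiction.

Hence $y_1\le2y_2$ and $\mathbf y^\top C_3\mathbf y\ge6/5$. This forces $\mathbf x=\mathbf e_3$, and then $\mathbf y=\mathbf e_2$. This pair is a stable equilibrium by (2), with eigenvalue $6$. Let $\mathcal C_\epsilon$ be obtained by adding $\epsilon>0$ to every entry of $\mathcal C$. By Lemma 2.1, for small $\epsilon$ it has exactly one M⁺-eigenpair, and its square has an M⁺-eigenvalue near $36$.

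*A second eigenpair of the square.* Write $\mathbf e_{ii}=\mathbf e_i\otimes\mathbf e_i$, and put
$$t=\frac1{\sqrt{36-b^2}},\qquad\lambda=\frac{36}{37-b^2}<1,$$
$$\mathbf X=\sqrt\lambda\,\mathbf e_{11}+\sqrt{1-\lambda}\,\mathbf e_{33},\qquad\mathbf Y=\frac{\mathbf e_{11}+t\,\mathbf e_{22}}{\sqrt{1+t^2}}.$$
For $\mathcal C\otimes\mathcal C$, we find $H(\mathbf X)=\lambda\operatorname{diag}(1,b,b,1)$. The matrix $G(\mathbf Y)$ is diagonal, with entries $\gamma_{ii'}=\gamma_{i'i}=\mathbf Y^\top(C_i\otimes C_{i'})\mathbf Y$. Here $\gamma_{11}=\gamma_{33}=\lambda$ and $\gamma_{13},\gamma_{23}\le\lambda/6$. Since $t^2=1/35+O(\theta)$,
$$(1+t^2)(\gamma_{12}-\lambda)=-\tfrac17\theta+O(\theta^2),\qquad(1+t^2)(\gamma_{22}-\lambda)=-\tfrac27\theta+O(\theta^2).$$
Fix $\theta$ so small that both are negative. Then $(\mathbf X,\mathbf Y)$ is an equilibrium with eigenvalue $\lambda$.

The last term of (2) involves only coordinates in the supports of $\mathbf X$ and $\mathbf Y$. So $Q$ is the direct sum of a negative definite form in the other coordinates and a form on a plane. This plane has the directions $\mathbf u=\sqrt{1-\lambda}\,\mathbf e_{11}-\sqrt\lambda\,\mathbf e_{33}$ and $\mathbf v=t\,\mathbf e_{11}-\mathbf e_{22}$, and
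$$Q(\xi\mathbf u,\zeta\mathbf v)=4\xi\zeta\,\sqrt{\lambda(1-\lambda)}\;\frac{t(37-b^2)}{\sqrt{1+t^2}} .$$
Thus the pair is nondegenerate. By the implicit function theorem, $\mathcal C_\epsilon\otimes\mathcal C_\epsilon$ has M-eigenpairs $(\mathbf X_\epsilon,\mathbf Y_\epsilon)\to(\mathbf X,\mathbf Y)$, with eigenvalues $\lambda_\epsilon\to\lambda$.

*Positivity.* Let $G=(\mathcal C_\epsilon\otimes\mathcal C_\epsilon)\cdot\mathbf Y_\epsilon\cdot\mathbf Y_\epsilon$. Each entry of $G$ has the form $\epsilon^q(\mathbf Y^\top(C\otimes C')\mathbf Y+o(1))$. Here $q\in\{0,1,2\}$, and each of $C,C'$ is some $C_i$ or the matrix of ones. These matrices are nonnegative and have positive $(2,2)$ entries, so $G$ is positive for small $\epsilon$.

Let $S$ be the support of $\mathbf X$, and let $T$ be its complement. For small $\epsilon$, the spectral radius of $G_{TT}$ is less than $\lambda_\epsilon$, and $(\mathbf X_\epsilon)_S>\mathbf 0$. Therefore
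$$(\mathbf X_\epsilon)_T=(\lambda_\epsilon I-G_{TT})^{-1}G_{TS}(\mathbf X_\epsilon)_S>\mathbf 0 .$$
Now $(\mathcal C_\epsilon\otimes\mathcal C_\epsilon)\mathbf X_\epsilon\cdot\mathbf X_\epsilon\,\cdot$ is positive, and the same argument gives $\mathbf Y_\epsilon>\mathbf 0$. So $\lambda_\epsilon$ is a second M⁺-eigenvalue.

*Other dimensions.* By exchanging $\mathbf x$ and $\mathbf y$, we may assume $m\ge3$. Take nonnegative matrices $U\in\mathbb R^{3\times m}$ and $V\in\mathbb R^{2\times n}$ with orthonormal rows and no zero columns. Replace the form $f$ of $\mathcal C_\epsilon$ by $f(U\mathbf x,V\mathbf y)$. The new tensor is positive, so its M⁺-eigenvalues are positive, and its M⁺-eigenvectors lie in the ranges of $U^\top$ and $V^\top$. Hence $(\mathbf x,\mathbf y)\mapsto(U^\top\mathbf x,V^\top\mathbf y)$ is a bijection of M⁺-eigenpairs that preserves eigenvalues. The same holds for the squares, with $U\otimes U$ and $V\otimes V$. ∎

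We turn to a sufficient condition. For positive vectors, let $d(\mathbf u,\mathbf v)=\log\max_{i,j}(u_iv_j/u_jv_i)$ be Hilbert's projective metric. Its balls are closed under positive linear combinations. Birkhoff's theorem [2] states that every positive matrix $M$ satisfies $d(M\mathbf u,M\mathbf v)\le\kappa(M)\,d(\mathbf u,\mathbf v)$, where
$$\kappa(M)=\kappa(M^\top)=\tanh\Big(\frac14\log\max\frac{m_{ij}m_{i'j'}}{m_{ij'}m_{i'j}}\Big).$$
For positive $\mathcal A$, define
$$\kappa_x=\max\kappa(\mathcal A\cdot\mathbf y\cdot\mathbf y'),\qquad\kappa_y=\max\kappa(\mathcal A\mathbf x\cdot\mathbf x'\,\cdot),\qquad\kappa_{xy}=\max\kappa(\mathcal A\cdot\cdot\,\mathbf x\mathbf y),$$
with maxima over nonnegative unit vectors. These numbers are less than $1$ and are continuous in $\mathcal A$. They are mode-wise contraction ratios of the kind that Gautier and Tudisco [7] used to prove uniqueness. Applied to slices, their argument needs a condition on one factor only.

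**Theorem 5.2.** *Suppose that $\mathcal A$ is positive and*
$$4\kappa_{xy}^2<(1-\kappa_x)(1-\kappa_y).\tag{8}$$
*Then $\mathcal A$ has exactly one M⁺-eigenpair $(\mathbf x,\mathbf y)$. For every positive $\mathcal B$, the M⁺-eigenpairs of $\mathcal A\otimes\mathcal B$ are exactly the pairs $(\mathbf x\otimes\mathbf x',\mathbf y\otimes\mathbf y')$, where $(\mathbf x',\mathbf y')$ is an M⁺-eigenpair of $\mathcal B$. In particular, every Kronecker power of $\mathcal A$ has exactly one M⁺-eigenpair.*

*Proof.* Fix any M⁺-eigenpair $(\mathbf x,\mathbf y)$ of $\mathcal A$. Let $\mathbf X=\sum_p\mathbf X_p\otimes\mathbf e_p$ and $\mathbf Y=\sum_q\mathbf Y_q\otimes\mathbf e_q$ form an M⁺-eigenpair of $\mathcal A\otimes\mathcal B$, with eigenvalue $\mu$. Put $D_x=\max_pd(\mathbf X_p,\mathbf x)$ and $D_y=\max_qd(\mathbf Y_q,\mathbf y)$. We have
$$\mu\mathbf X_p=\sum_{q,p',q'}b_{pqp'q'}\;\mathcal A\cdot\mathbf Y_q\mathbf X_{p'}\mathbf Y_{q'} .$$
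Changing one argument at a time shows that each term is within distance $\kappa_xD_x+2\kappa_{xy}D_y$ of $\mathcal A\cdot\mathbf y\mathbf x\mathbf y$, which is a multiple of $\mathbf x$. Hence $(1-\kappa_x)D_x\le2\kappa_{xy}D_y$. The equation for $\mathbf Y_q$ gives $(1-\kappa_y)D_y\le2\kappa_{xy}D_x$ in the same way.

By (8), $D_x=D_y=0$. So $\mathbf X=\mathbf x\otimes\mathbf x'$ and $\mathbf Y=\mathbf y\otimes\mathbf y'$, and substitution shows that $(\mathbf x',\mathbf y')$ is an M⁺-eigenpair of $\mathcal B$. Conversely, every such product is an M⁺-eigenpair. Taking $\mathcal B=1\in NBQ(1,1)$ gives uniqueness for $\mathcal A$, and induction gives it for the powers. ∎

A Kronecker product of two positive symmetric matrices has $\kappa_{xy}=0$. Thus (8) defines an open set containing all the positive tensors covered by [4, Theorem 4.7].

## 6 The Min-Max Characterization

A tensor $\mathcal A\in NBQ(m,n)$ is **irreducible** if all the slices $\mathcal A(:,j,:,j)$ and $\mathcal A(i,:,i,:)$ are irreducible. Then $G(\mathbf y)$ and $H(\mathbf x)$ are irreducible at nonnegative unit vectors, so all M⁺-eigenpairs are positive. For positive unit vectors, let
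$$u(\mathbf x,\mathbf y)=\max_{i,j}\Big\{\frac{(G(\mathbf y)\mathbf x)_i}{x_i},\ \frac{(H(\mathbf x)\mathbf y)_j}{y_j}\Big\},\qquad\rho_*(\mathcal A)=\inf u(\mathbf x,\mathbf y).$$
It is stated in [4, Theorem 4.8] that $\rho_*(\mathcal A)=\lambda^+_{\min}(\mathcal A)$ for irreducible $\mathcal A$. This fails even for a Kronecker product of matrices. The max-min half of that theorem is not affected.

**Example 6.1.** Let $f=(\mathbf x^\top C\mathbf x)(\mathbf y^\top C\mathbf y)$, where $C=\begin{pmatrix}1&1\\1&9\end{pmatrix}$. Both vectors of an M⁺-eigenpair are Perron vectors of $C$, so the only M⁺-eigenvalue is $(5+\sqrt{17})^2>83$. At $\mathbf x=\mathbf y=(3,1)^\top/\sqrt{10}$, however,
$$u(\mathbf x,\mathbf y)=2.4\cdot\max\{4/3,\,12\}=28.8 .$$

In fact, $\rho_*$ is the largest lower bound for $\lambda^+_{\min}$ that is monotone in the entries.

**Theorem 6.2.** *If $\mathcal A\in NBQ(m,n)$ is irreducible, then*
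$$\rho_*(\mathcal A)=\inf\{\lambda^+_{\min}(\mathcal B):\ \mathcal B\ge\mathcal A\text{ entrywise}\}.$$

*Proof.* Any $\mathcal B\ge\mathcal A$ is irreducible. At an M⁺-eigenpair of $\mathcal B$ with eigenvalue $\lambda$, the function $u$ of $\mathcal A$ is at most $\lambda$. So $\rho_*(\mathcal A)\le\lambda^+_{\min}(\mathcal B)$.

Conversely, take positive unit vectors $\mathbf x,\mathbf y$, and let $\lambda=u(\mathbf x,\mathbf y)$. The numbers $\alpha_i=\lambda-(G(\mathbf y)\mathbf x)_i/x_i$ and $\beta_j=\lambda-(H(\mathbf x)\mathbf y)_j/y_j$ are nonnegative, and
$$\sum_i\alpha_ix_i^2=\sum_j\beta_jy_j^2=\lambda-f(\mathbf x,\mathbf y)=:\gamma .$$
If $\gamma=0$, take $\mathcal B=\mathcal A$. Otherwise, obtain $\mathcal B$ by adding $\alpha_i\beta_j/\gamma$ to each $a_{ijij}$. This adds $\alpha_ix_i$ to $(G(\mathbf y)\mathbf x)_i$ and $\beta_jy_j$ to $(H(\mathbf x)\mathbf y)_j$. In both cases $\lambda\in\sigma^+(\mathcal B)$, so $\lambda^+_{\min}(\mathcal B)\le u(\mathbf x,\mathbf y)$. ∎

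## 7 Final Remarks

Uniqueness of the M⁺-eigenpair in any fixed number of Kronecker powers does not imply uniqueness in the next one, even for positive tensors in $NBQ(7,4)$. Our positive examples come from perturbation arguments, and we have not estimated the admissible size of the perturbations.

Three questions remain open.

1. Is uniqueness preserved by the Kronecker powers of a positive tensor in $NBQ(2,2)$? This is the only case with $m,n\ge2$ that Theorem 5.1 leaves out.
2. Which M⁺-spectra are possible without the restriction (3), when the new eigenvalues are close to the largest one?
3. Is it decidable whether all Kronecker powers of a given positive rational tensor have exactly one M⁺-eigenpair?
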